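# Memory Limits of Node-Specific Adaptive Parameter Estimation: A Dichotomy Between Two and Three Parameters per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-specific estimation problem is studied in which $n$ local, common and global parameters drift as random walks, and each node measures only the parameters of its interest. We ask how much memory the network needs to track them as accurately as the centralized Kalman filter, for arbitrary regressors. If no node has more than two scalar parameters, an algorithm is given whose error covariance is within a factor $1+\varepsilon$ of the Kalman covariance, with nearly linear memory and computation. Suppose instead that the interests are connected, that every node has a local parameter, and that at least one node has three parameters. Then $\Theta(n^2\log T)$ bits are necessary and sufficient over any horizon $T$ exceeding a fixed power of $n$. Below this threshold, the mean-square deviation of every algorithm can exceed that of the Kalman filter by a factor $T^{\Omega(1)}$. This holds with unlimited communication and computation, and with regressors that are independent in time and space. Finally, the loss of diffusion LMS is shown to be at most polynomial.

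## I. Introduction

Distributed adaptive estimators are usually judged by two criteria: their accuracy relative to a fusion center, and the resources that they require at each node. When all nodes estimate the same short vector, diffusion strategies [1] do well on both. In Node-Specific Parameter Estimation (NSPE), however, the nodes have different and overlapping interests, and the number of unknowns grows with the network.

For this setting, Plata-Chaves *et al.* [2] proposed a diffusion-based Least Mean Squares (LMS) algorithm, D-NSPE, in which a node stores only its own parameters. It is designed to be adaptive, to be scalable, and to approximate the centralized solution. Related schemes use incremental cooperation [3] or consensus [4]. In [5], coupled diffusion is shown to approach the centralized minimizer for small step-sizes, and [6] gives a general framework for such designs. These guarantees concern a fixed parameter vector. In that case memory is no obstacle, since the local normal equations together form a sufficient statistic.

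When the parameters drift, the centralized solution is the Kalman filter, and its information matrix fills in although each measurement is sparse. This effect is well known [7]. It has been handled by deleting weak links [8], by banded approximations [9], by conservative sparsification [10] and, recently, by replacing the prediction step with exponential forgetting [11]. None of these works guarantees a constant factor of the Kalman error for arbitrary regressors. In the other direction, quadratic memory is known to be needed for several streaming regression problems [12]–[15]. Those bounds rely on dense regressors. They cannot hold for static NSPE with few parameters per node, by the sufficiency just noted.

To the best of our knowledge, it has not been determined whether adaptivity, scalability and centralized accuracy are compatible. We settle this question, in terms of memory, for all connected interest structures in which every node has a local parameter.

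- With at most two scalar parameters per node, Kalman accuracy is attainable with the total memory and computation of LMS, up to logarithmic factors (Theorem 1).
- If one node has three parameters, every algorithm needs as much memory as the full Kalman filter, up to a constant factor, or else it loses a polynomial factor in accuracy (Theorem 2 and Corollary 1).
- For every interest structure, D-NSPE with doubly stochastic weights has an error at most quadratic in the peak Kalman error (Theorem 3).

The algorithm combines merge-and-reduce [16], conservative fusion as in [10], and sparsification [17] of matrices of factor width two [18]. Its fast version uses [19]–[21]. In the lower bound, breaking a long equation into short ones is a familiar device [22], and the high-moment step in Lemma 1 follows an idea of [23] and [14]. The main new idea is that drift makes parameters reusable as auxiliary variables, while hiding the values that pass through them.

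Section II states the problem, and Section III derives the algorithm. Section IV contains its analysis, the lower bound and the guarantee for D-NSPE. Section V gives examples, and Section VI concludes.

Throughout, all quantities are real. We write $\|x\|_H^2=x^\top Hx$, and $\preceq$ is the positive semidefinite order. The $j$-th entry of $x$ is $x(j)$, and $\mathrm{TV}$ is the total variation distance. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Problem statement

Consider $N$ nodes and $n$ scalar parameters. Node $k$ is interested in a set $\mathcal I_k$ of $M_k$ parameters, and $\mathcal C_j\neq\emptyset$ is the set of nodes interested in parameter $j$. This parameter is local if $|\mathcal C_j|=1$, global if $|\mathcal C_j|=N$, and common otherwise. The interests are called *pairwise* if $M_k\le2$ for all $k$.

The parameters and the data obey
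$$
w_i=w_{i-1}+\zeta_i,\qquad w_0=0,\qquad d_{k,i}=u_{k,i}\,w_i(\mathcal I_k)+v_{k,i},\tag{1}
$$
where

- the entries of all increments $\zeta_i$ and all noises $v_{k,i}$ are independent standard Gaussian variables;
- the row vectors $u_{k,i}$ are observed, are independent of the increments and noises, and satisfy $\|u_{k,i}\|\le\rho$ for some $\rho\ge1$.

Other positive variances reduce to (1) by rescaling, which does not change the interests. No stationarity or excitation is assumed. After padding the regressors with zeros, we write $d_i=U_iw_i+v_i$.

A *$B$-bit tracker* is a recursion
$$
S_i=F_i(S_{i-1},U_i,d_i)\in\{0,1\}^B,\qquad \hat w_i=G_i(S_{i-1},U_i,d_i).\tag{2}
$$
The measurable maps $F_i,G_i$ are arbitrary and may depend on an independent random seed. Any network algorithm that keeps $B$ bits in total between instants, including messages in transit, has this form. Accuracy is measured by the Mean-Square Deviation $\mathrm{MSD}_i=E\|w_i-\hat w_i\|^2$.

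## III. A solution of the tracking problem

In this section and in Subsection IV-A, the regressors are fixed and expectations are conditional on them.

### A. Centralized solution

The Kalman filter has the smallest error covariance among all estimators. Denote it by $P_i$. For $\gamma\ge0$, define
$$
J^\gamma_{a,b}(x_a,\dots,x_b)=\sum_{t=a+1}^{b}\Big(\|x_t-x_{t-1}\|^2+\|U_tx_t\|^2+\gamma^2\|x_{t-1}\|^2+\gamma^2\|x_t\|^2\Big).\tag{3}
$$
With $x_0=0$, the matrix of $J^0_{0,i}$ is the posterior precision of the trajectory. Marginalization gives
$$
x^\top P_i^{-1}x=\min\{J^0_{0,i}:\ x_0=0,\ x_i=x\}.\tag{4}
$$
The cost (3) is sparse, but the minimization makes $P_i^{-1}$ dense.

### B. Summaries of the data

Let $\vartheta$ be a subvector of the trajectory. A *summary* of a set of instants is a pair $(H,h)$, with $H\succ0$ deterministic, such that
$$
h=H\vartheta+\nu+e,\qquad \operatorname{Cov}(\nu)\preceq H.\tag{5}
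$$
Here $\nu$ is a linear function of the increments and noises at those instants. The quantity $(E\|e\|^2_{H^{-1}})^{1/2}$ is called the *defect*.

For a single instant, take $\vartheta=\mathrm{col}\{w_{i-1},w_i\}$ and $\gamma>0$. Let $\bar d_i$ be $d_i$ with its entries clipped to $[-R,R]$, and set
$$
V=\begin{bmatrix}-I&I\\0&U_i\end{bmatrix},\qquad H=V^\top V+\gamma^2I,\qquad h=V^\top\mathrm{col}\{0,\bar d_i\}.\tag{6}
$$
Then (5) holds with $\nu=V^\top\mathrm{col}\{-\zeta_i,v_i\}$, and
$$
\|e\|_{H^{-1}}\le\gamma\|\vartheta\|+\|d_i-\bar d_i\|,\qquad \|h\|_{H^{-1}}\le R\sqrt N.\tag{7}
$$

Three operations preserve (5).

- *Merging.* Summaries of disjoint sets of instants are added, after padding with zeros. Their terms $\nu$ are independent, so the covariances add.
- *Elimination.* For $\vartheta=\mathrm{col}\{\vartheta_1,\vartheta_2\}$, let $F=[\,I,\ -H_{12}H_{22}^{-1}\,]$. Then $(FHF^\top,Fh)$ is a summary for $\vartheta_1$, because $FH\vartheta=FHF^\top\vartheta_1$. The same is true with $F=[\,I,\ 0\,]$ when $\vartheta_2=w_0=0$.
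- *Reduction.* If $0\prec\tilde H\preceq H$, then $(\tilde H,\tilde HH^{-1}h)$ is a summary, because $\tilde HH^{-1}\tilde H\preceq\tilde H$.

Recall that $\|e\|_{H^{-1}}=\max\{x^\top e:\|x\|_H\le1\}$. Hence this norm is subadditive under merging and does not increase under elimination. It does not increase under reduction either, since $H^{-1}\tilde HH^{-1}\preceq H^{-1}$. The same statements apply to $\|h\|_{H^{-1}}$.

### C. Solution for pairwise interests

Call a matrix *pairwise* if it is a sum of terms $rr^\top$, where each $r$ has at most two nonzero entries. For pairwise interests, the matrix in (6) is pairwise, and merging preserves this property.

Elimination preserves it too. Let $(a_lx+y_l)^2$ be the terms that contain a scalar variable $x$. Each $y_l$ is a multiple of at most one other variable, and Lagrange's identity gives
$$
\min_x\sum_l(a_lx+y_l)^2=\frac{\sum_{l<l'}(a_ly_{l'}-a_{l'}y_l)^2}{\sum_la_l^2}.\tag{8}
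$$
Every square on the right involves at most two variables. This is the step that fails when a node has three parameters.

The number of terms is controlled by the theorem of [17]. If $H=\sum_l r_lr_l^\top$ has order $n'$ and $0<\delta<1$, there are weights $c_l\ge0$, of which $O(n'/\delta^2)$ are nonzero, such that
$$
(1-\delta)H\preceq\sum_lc_lr_lr_l^\top\preceq(1+\delta)H.
$$
Sparsifying the whole past at every instant could compound the error $T$ times. We therefore use a binary tree in time. Fix $T\ge2$ and $0<\varepsilon\le1$, and put $D=\lfloor\log_2T\rfloor+1$ and $\delta=\varepsilon/(4D)$.

---

**Sparsified tracker for pairwise NSPE**

To *compress* a summary, reduce it to a pairwise matrix $\tilde H$ with $O(n/\delta^2)$ terms and $(1-\delta)H\preceq\tilde H\preceq H$, and then round its vector. At each time $i\le T$:

1. Form the summary (6), compress it and store it.
2. While two stored summaries cover intervals $(a,b]$ and $(b,c]$ of equal length, merge them, eliminate $w_b$, and replace them by the compressed result.
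3. Merge temporary copies of the stored summaries, delete the coordinates of $w_0$, and eliminate all variables except $w_i$. Output $\hat w_i=H^{-1}h$.

---

For arbitrary interests we use a dense variant. It keeps one summary for $\mathrm{col}\{w_0,w_i\}$, updated by merging with (6) and eliminating the intermediate variables. It takes $\delta=\varepsilon/(4T)$ and obtains $\tilde H$ by rounding the entries of $(1-\delta/2)H$.

## IV. Performance analysis

We first analyze the proposed solution. We then construct regressors on which no tracker with subquadratic memory can follow the Kalman filter. Finally, we bound the loss of D-NSPE.

### A. Accuracy and memory of the proposed solution

Let $K=nNT\rho/\varepsilon$, and let $H^\star_{a,b}$ be the matrix obtained by minimizing $J^\gamma_{a,b}$ over $x_{a+1},\dots,x_{b-1}$. Addition and partial minimization are monotone and positively homogeneous. Each instant takes part in at most $D$ compressions, or $T$ in the dense variant. By induction, the matrix stored for $(a,b]$ satisfies
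$$
(1-\varepsilon/4)H^\star_{a,b}\preceq H\preceq H^\star_{a,b}.\tag{9}
$$
The eigenvalues of all matrices to be compressed therefore lie in $[\gamma^2/2,\ 4+N\rho^2+2\gamma^2]$.

The variable $d_{k,i}$ is Gaussian with variance at most $1+\rho^2T$, and $E(d_{k,i}-\bar d_{k,i})^2\le Ed_{k,i}^4/R^2$. By (7), the defect of (6) is at most
$$
\gamma\sqrt{2nT}+\sqrt{3N}\,(1+\rho^2T)/R.
$$
Choose $1/\gamma$ and $R$ as fixed powers of $K$, so that this is at most $\varepsilon/(32T)$.

To obtain $\tilde H$, apply [17] with accuracy $\delta/8$ and multiply by $1-\delta/2$. Round the resulting vectors so that the matrix changes by at most $\delta\gamma^2/8$ in norm. Round $h$ so that the defect grows by at most $\varepsilon/(32T)$. A grid of step $K^{-O(1)}$ suffices for both purposes, and also for the dense variant. Moreover, $\|h\|_{H^{-1}}\le TR\sqrt N+1$ throughout. Thus each stored number or index takes $O(\log K)$ bits. At most $D$ summaries are stored.

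There are at most $T$ summaries (6) and $2T$ roundings, so the final defect is less than $\varepsilon/8$. By (4) and (9), the final matrix satisfies $H\succeq(1-\varepsilon/4)P_i^{-1}$. Since $\hat w_i-w_i=H^{-1}(\nu+e)$, every vector $x$ satisfies
$$
E\big(x^\top(\hat w_i-w_i)\big)^2\le(1+\varepsilon/8)^2\,x^\top H^{-1}x\le(1+\varepsilon)\,x^\top P_ix.
$$
This proves parts (a) and (b) of the next result. Part (c) is proved in Appendix B.

**Theorem 1.** *Consider the guarantee*
$$
E(\hat w_i-w_i)(\hat w_i-w_i)^\top\preceq(1+\varepsilon)P_i\qquad\text{for all } i\le T.\tag{10}
$$

*(a) For arbitrary interests, a deterministic tracker with $O(n^2\log K)$ bits attains (10) for every regressor sequence.*

*(b) For pairwise interests, $O(n\varepsilon^{-2}\log^3T\,\log K)$ bits suffice.*

*(c) For pairwise interests and any regressor sequence, a randomized version performs at most $(N+n\varepsilon^{-2})\log^{O(1)}K$ arithmetic operations per instant, with probability at least $1-1/K$. With the same probability, its matrices are such that (10) holds.*

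### B. A hard family of regressors

For the lower bound we assume the following.

- A1) The graph $\mathcal G$ on the parameters, in which two parameters are adjacent when some node is interested in both, is connected.
- A2) Every node has a local parameter.
- A3) Some node is interested in three distinct parameters $g_1,g_2,g_3$.

The idea is as follows. One parameter, the target, is observed only after a large term proportional to $b^\top A\omega$ has been added to it. The matrix $A$ is revealed first, through the regressors, and the vectors $b$ and $\omega$ are revealed later. The Kalman filter subtracts this term. A tracker that has not stored $A$ cannot.

Let $n\ge160$ and $m=4\lfloor n/80\rfloor$, so that $m\ge8$ and $n/30\le m\le n/20$. For an integer $\Lambda\ge1$, set
$$
L=8n^7\Lambda,\quad \sigma=10^4nL^2,\quad W=n^6L\sigma^2,\quad t_1=n,\quad t_{\ell+1}=2nWt_\ell.\tag{11}
$$

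*Roles of the parameters.* Join two nodes when their interests intersect, and take a spanning tree of the resulting graph. Choose one shared parameter for each tree edge. These parameters form a connected dominating set $\mathcal D$ of $\mathcal G$. It has at most $N-1$ elements and contains no local parameter, so $|\mathcal D|\le n/2$ by A2. If $N=1$, let $\mathcal D$ be any single parameter.

Breadth-first search splits $\mathcal D\cup\{g_1,g_2,g_3\}$ into three disjoint trees rooted at $g_1,g_2,g_3$. Attach every other parameter to a neighbor in $\mathcal D$. One tree, say that of $g_1$, receives at least $n/6-1\ge3m$ parameters. Call its vertices *wires*, and call $3m$ of the attached parameters *cells*. Divide the cells into

- $m$ inputs,
- $m-2$ accumulators,
- $m+1$ outputs $o_0,\dots,o_m$,
- one target $j^\star$.

*Elementary measurements.* We use scaled values $z_j=w(j)/\lambda_j$, with scales given below. At each instant, at most one node has a nonzero regressor. To *write* $j\leftarrow j'$, for adjacent parameters, means to measure $z_j-z_{j'}$ in noise. The node in A3 can also write $g_1\leftarrow\alpha g_2+\alpha'g_3$, by measuring $z_{g_1}-\alpha z_{g_2}-\alpha'z_{g_3}$. The parameters on the right are said to be *read*. A write is only a measurement and does not alter any parameter.

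*Routines.* A routine of level $\ell$ starts with a *rest* of $Wt_\ell$ instants, during which all regressors vanish. Its *active part* follows.

1. A *move* is a sequence of writes along a simple path whose interior consists of wires.
2. A *gate* consists of three moves. The first goes from a cell through $g_1$ to $g_2$. The second goes from another cell through $g_1$ to $g_3$. The third starts with $g_1\leftarrow\alpha g_2+\alpha'g_3$ and continues to a destination cell.
3. An *inner product* uses $m-1$ gates to write a linear combination of $m$ cells into an output. The partial sums go to distinct accumulators.
4. A *period* has the following steps.
   - For $a=1,\dots,m$, write into $o_a$ the combination of the inputs given by row $a$ of a matrix $A$. The end of this step is the *checkpoint*.
   - Write into $o_0$ the combination of $o_1,\dots,o_m$ given by a vector $b$.
   - Measure $z_j$ directly for each $j\ne j^\star$ that is never written. This includes the inputs.
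   - Move from $o_0$ to the wire $j$ to which the target is attached. At the next instant, which ends this move and the period, measure $z_j+z_{j^\star}$.

Periods are repeated indefinitely. In each one, the entries of $A$ and $b$ are drawn independently and uniformly from $[-1,1]$. Each entry occurs in one regressor only, so the regressors are independent over time and over nodes.

The active part of a level-$\ell$ routine lasts at most $t_\ell$ instants. This is clear for $\ell=1$. An active part of level $\ell+1$ consists of at most $n$ pieces, each of length at most $2Wt_\ell$. In particular, the period $\tau$ satisfies $Wt_4\le\tau\le2Wt_4$.

A parameter that is written is called a *register*. Assign level 1 to wires, level 2 to $g_2$ and $g_3$, level 3 to accumulators and level 4 to outputs. A register of level $\ell$ is written at most once in each routine of that level. It is then read exactly once, within the same active part. The interval from the write to the read is a *session*.

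Finally, choose
$$
\lambda_j^2=\begin{cases}t_\ell&\text{for a register of level }\ell,\\ Wt_4/\sigma^2&\text{for an input},\\ \tau&\text{otherwise.}\end{cases}
$$
Then $n\le\lambda_j^2\le\tau$, so every regressor has norm at most one. The scaled increments have the following variances.

- For a register, the variance is at most $1$ within a session. It equals $W$ over the rest of the enclosing routine of its level.
- For an input, it is at most $1$ within the active part of a period. It equals $\sigma^2$ over the initial rest of the period.
- For the target, it equals $1$ over a period.

### C. Performance of the Kalman filter

Fix the regressors and one period. Estimate each directly measured $z_j$ by its measurement. Then go through the writes in order. Estimate each written value by the measurement plus the corresponding combination of the estimates of the values read.

A write contributes its own noise, and either at most two session increments or the error of one input. The standard deviations of these contributions sum to at most $3$. All coefficients have modulus at most one, and every session is read once. The number of writes in a period is at most
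$$
n\big(3(m+1)(m-1)+1\big)\le n^3/100.\tag{12}
$$
By Minkowski's inequality, every estimate has a root-mean-square error of at most $3n^3/100$. The last measurement then gives $z_{j^\star}$ with an additional error of at most $2$.

Thus every $w(j)$ is determined, at some instant of the period, to within $n^3\sqrt\tau/2$. Its further drift until the end of the next period has standard deviation at most $\sqrt{2\tau}$. During the first period its variance is at most $\tau$. By the optimality of the Kalman filter,
$$
\operatorname{tr}P_i\le\Gamma:=n^7\tau\qquad\text{for all } i \text{ and all realizations.}\tag{13}
$$

### D. Performance of trackers with limited memory

We use the following estimate, which is proved in Appendix A.

**Lemma 1.** *Let $m\ge8$ be a multiple of $4$. Let $A$ and $b$ be uniform on $[-1,1]^{m\times m}$ and $[-1,1]^m$, and let $\omega\sim\mathcal N(0,I_m)$, all independent. If $S$ is a function of $A$ with at most $2^B$ values, then for every real $x$,*
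$$
\mathrm{TV}\big((S,b,\omega,b^\top A\omega+x),\ (S,b,\omega,b^\top A\omega)\big)\le10^4\,m\,2^{6B/m^2}|x|.
$$

Consider a tracker with
$$
B\le\frac{m^2}{12}\log_2L,\tag{14}
$$
and fix a time $i\ge L\tau$. Number the last $L$ completed periods $p=1,\dots,L$, and number the next one $L+1$. These periods form the *window*.

*Step 1: a change of variables.* We separate the randomness as follows.

- For each session $s$ in the window, its *pad* is the scaled increment of its register over the rest of the enclosing routine of its level. The pads are independent $\mathcal N(0,W)$ variables. Let $Z_s$ be the sum of the pads of that register up to and including $s$.
- Let $\sigma\omega_p$ be the scaled increment of the inputs over the initial rest of period $p$. Then $\omega_p\sim\mathcal N(0,I_m)$.
- Let $X(t)$ be the increment of $z_{j^\star}$ since the start of the window. Its value at the end of period $p$ is $X_p\sim\mathcal N(0,p)$.
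- Let the *background* $\mathcal R$ consist of the seed, the memory and the parameters at the start of the window, all measurement noises in the window, and all increments not used above.

These four objects and the coefficients $(A_p,b_p)$ are mutually independent. During session $s$, the scaled value of its register is $Z_s$ plus a function of $\mathcal R$.

Define the *signal* $\phi_s$ as the value that the register would receive if the writes of its period $p$ were exact assignments, with inputs $\sigma\omega_p$. Put
$$
Y_s=Z_s-\phi_s,\qquad r_p=\sigma\,b_p^\top A_p\omega_p+X_p.\tag{15}
$$
Suppose that a write $s$ reads sessions $s'$ and $s''$. Since $\phi_s=\alpha\phi_{s'}+\alpha'\phi_{s''}$, we have
$$
Z_s-\alpha Z_{s'}-\alpha'Z_{s''}=Y_s-\alpha Y_{s'}-\alpha'Y_{s''}.
$$
The same holds for a write that reads one session. A write that reads input $j$ measures $Y_s-\sigma\sum_{p'<p}\omega_{p'}(j)$. The last measurement of the period is $Y_s+r_p$, where $s$ is the last session. In each case we have omitted a term that depends only on $\mathcal R$ and on the current regressor. Consequently, in period $p$:

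- up to the checkpoint, the data are a function of $\mathcal R$, $Y$, $\omega_1,\dots,\omega_{p-1}$ and $A_p$;
- after the checkpoint, they are a function of $\mathcal R$, $Y$, $\omega_1,\dots,\omega_p$, $b_p$ and $r_p$, where $r_p$ enters only at the last instant.

*Step 2: the pads hide the signals.* Define a second experiment by using the same functions with $Z$ in place of $Y$. Condition on everything except the pads. For each register, the successive differences of $Y$ are independent Gaussian variables of variance $W$, shifted by the successive differences of $-\phi$. The relative entropy between the laws of $Y$ and $Z$ is therefore at most $(2/W)\sum_s\phi_s^2$.

Each signal is $\sigma$ times a linear form in $\omega_p$, with coefficients of modulus at most $m$. Hence $E\phi_s^2\le\sigma^2m^3$. By (11) and (12), the relative entropy between the two experiments is at most
$$
\frac2W\,(L+1)\,\frac{n^3}{100}\,\sigma^2m^3<10^{-5}.
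$$
By Pinsker's inequality, their joint laws of the estimate and the target are within $0.01$ in total variation.

*Step 3: the bilinear term hides the target.* Define a third experiment from the second by deleting $X_p$ from $r_p$. Fix $\mathcal R$, $Z$ and the path $X$. Let $S^{(p)}$ be the memory at the checkpoint of period $p$, and let
$$
\Pi_p=\big(S^{(p')},b_{p'},\omega_{p'},r_{p'}\big)_{p'\le p}.
$$
By Step 1, the memory at the end of period $p$ is a function of $\Pi_p$. Given $\Pi_{p-1}$, the state $S^{(p)}$ is a function of $A_p$ alone, and $(A_p,b_p,\omega_p)$ has the law in Lemma 1.

Apply the lemma with $x=X_p/\sigma$, and couple the two experiments period by period. Averaging over $X$ and using (14), their distance is at most
$$
\frac{10^4\,m\sqrt L}{\sigma}\sum_{p=1}^LE|X_p|\le\frac mn\le0.05.
$$
The estimate at time $i$ depends only on $\Pi_L$ and on the independent triple $(A_{L+1},b_{L+1},\omega_{L+1})$. The same bound therefore holds for its joint law with the target.

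*Step 4: the resulting error.* In the third experiment, $X(i)$ is independent of the estimate and of $\mathcal R$. It is Gaussian with variance at least $L$. The error in $z_{j^\star}$ is thus at most $\sqrt L/2$ with probability at most $1/\sqrt{2\pi}<0.4$. In the real experiment this probability is at most $0.46$. Hence
$$
E\big(w_i(j^\star)-\hat w_i(j^\star)\big)^2\ge\tau L/8=\Lambda\Gamma.
$$
Since $L$ and $\tau$ are polynomial in $n\Lambda$, and $m\ge n/30$, we have proved the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Assume A1–A3 and $n\ge160$, and let $\Lambda\ge1$ be an integer. There are regressors of norm at most one, independent over time and over nodes and with periodic distributions, and a number $\Gamma\le(n\Lambda)^C$, such that:*

*(a) the Kalman filter has $\operatorname{tr}P_i\le\Gamma$ at all times and for all realizations;*

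*(b) every tracker with at most $c\,n^2\log_2(n\Lambda)$ bits has $\mathrm{MSD}_i\ge\Lambda\Gamma$ at every time $i\ge(n\Lambda)^C$.*

*Remark 1:* The tracker may know the distribution of the regressors. They can be given zero mean by independent random signs, which a tracker could simulate with its seed. Multiplying all $t_\ell$ by a common integer makes them arbitrarily small, at the price of a proportionally longer period. The result is therefore not an effect of fast drift.

Let $B^\star(T,\Lambda)$ be the least memory of a tracker that satisfies
$$
\sum_{i\le T}\mathrm{MSD}_i\le\Lambda\sum_{i\le T}\operatorname{tr}P_i
$$
for every regressor sequence with $\rho=1$. Apply Theorem 2 with the loss factor $\Lambda'=\lfloor(T/2)^{1/C}/n\rfloor$. For suitable absolute constants $c_1,C_1>0$, the condition $T\ge n^{C_1}$ gives $\Lambda'>2T^{c_1}$. Part (b) covers at least half of the horizon, and averaging yields one bad regressor sequence. Theorem 1 with $\varepsilon=1$ gives the upper bounds, since A2 implies $N\le n$.

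**Corollary 1.** *Assume A1, A2, $n\ge160$, $T\ge n^{C_1}$ and $2\le\Lambda\le T^{c_1}$. Then*
$$
B^\star(T,\Lambda)=\begin{cases}O(n\log^4T)&\text{if }\max_kM_k\le2,\\[2pt] \Theta(n^2\log T)&\text{if }\max_kM_k\ge3.\end{cases}
$$

### E. Performance of diffusion LMS

We now show that the loss need not be worse than polynomial. The argument is an energy estimate of the kind used for single-task networks in [24]. The adapt-then-combine algorithm of [2], started from zero, is
$$
\psi_{k,i}=\hat w_{k,i-1}+\mu u_{k,i}^\top(d_{k,i}-u_{k,i}\hat w_{k,i-1}),\qquad
\hat w_{k,i}(j)=\sum_{l\in\mathcal C_j}a^j_{kl}\,\psi_{l,i}(j).\tag{16}
$$
Let $\rho=1$ and $0<\mu\le1$. Let each matrix $A^j=[a^j_{kl}]$ be doubly stochastic, with norm at most $\beta<1$ on vectors of zero sum. Put $\kappa=3/\min\{\mu,1-\beta^2\}$. Suppose that $P_i\preceq\Gamma I$ for all $i$, where $\Gamma\ge1$.

Let $\mathcal E$ map a parameter vector to the stack of its copies, so that $\|x\|^2\le\|\mathcal Ex\|^2\le N\|x\|^2$. Let $\mathcal U_i$ be the block-diagonal matrix of the regressors, so that $U_i=\mathcal U_i\mathcal E$. With $\mathcal A$ denoting the combination step, the homogeneous error recursion is
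$$
f_i=(I-\mu\,\mathcal U_i^\top\mathcal U_i)e_{i-1},\qquad e_i=\mathcal Af_i.
$$
The vectors $f_i$ and $e_i$ have the same orthogonal projection $\mathcal Ex_i$ onto the range of $\mathcal E$. Write $f_i^\perp=f_i-\mathcal Ex_i$. Then
$$
\Delta_i:=\|e_{i-1}\|^2-\|e_i\|^2\ge\mu\|\mathcal U_ie_{i-1}\|^2+(1-\beta^2)\|f_i^\perp\|^2.
$$
Also, $\|x_i-x_{i-1}\|\le\|\mathcal U_ie_{i-1}\|$ and $\|U_ix_i\|\le\|\mathcal U_ie_{i-1}\|+\|f_i^\perp\|$. Therefore
$$
\|x_i-x_{i-1}\|^2+\|U_ix_i\|^2+\|f_i^\perp\|^2\le\kappa\Delta_i.\tag{17}
$$

Start from $\|e_a\|=1$, and let $q=\lceil4N\Gamma\rceil$ and $\Delta=1-\|e_{a+q}\|^2$. In (4), use the path that vanishes up to time $a$ and equals $x_i(i-a)/q$ afterwards. By (17), we get $\|x_{a+q}\|^2\le\Gamma(2\kappa\Delta+2/q)$. Hence
$$
1-\Delta\le N\|x_{a+q}\|^2+\kappa\Delta\le\tfrac12+3\kappa N\Gamma\Delta,
$$
so $\Delta\ge1/(8\kappa N\Gamma)$.

The squared norms of the transition matrices ending at any given time thus sum to at most $8\kappa N\Gamma q\le40\kappa N^2\Gamma^2$. The terms that drive the actual error are independent over time and have covariance at most $(N+1)I$. This gives the last result.

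**Theorem 3.** *Under the conditions of this subsection, for every regressor sequence with $\sup_i\|P_i\|\le\Gamma$, each entry of each estimate in (16) has a mean-square error of at most $80\kappa N^3\Gamma^2$ at all times.*

For comparison, Theorem 2 forces an MSD of at least $\Gamma^{1+1/C}/n$ below its memory threshold.

## V. Illustrative applications

Consider $N$ sensors that observe one global scalar, each with its own drifting local offset and with arbitrary known gains. These interests are pairwise. By Theorem 1, a polylogarithmic number of bits per sensor gives Kalman accuracy for every parameter. The same theorem covers relative measurements on an arbitrary time-varying graph, as in the estimation of clock offsets.

Now give one sensor a second local parameter. By Corollary 1, the memory required for arbitrary regressors rises to $\Theta(N\log T)$ bits per sensor on average. The same happens if a second global parameter is added, or one parameter common to a few sensors. In particular, the model of [2] is on the quadratic side whenever local, common and global parameters are all present and drifting.

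## VI. Conclusions and future work

With pairwise interests, drifting parameters can be tracked with Kalman accuracy at nearly linear cost. For connected interests with a local parameter at each node, one node with three parameters makes quadratic memory necessary. No algorithm for such a network is then adaptive, scalable and close to the centralized solution for all regressors.

The hard regressors are specially designed, and their period is a polynomial of high degree. Theorem 2 makes no claim about regressors that are independent and identically distributed in time. The tracker of Theorem 1 uses network-wide computations, so an implementation with one exchange between neighbors per instant remains open. So do the exact exponent between Theorems 2 and 3, and the full classification without A2.

## Appendix A

Here we prove Lemma 1. Let $k=m/2$, which is even and at least $4$. Let $\hat f(\xi)$ be the characteristic function of $b^\top A\omega$ given $(S,b,\omega)$. Let $A'$ be a conditionally independent copy of $A$ given $S$. Averaging over $\omega$ gives
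$$
E|\hat f(\xi)|^2=E\,\Psi(A-A'),\qquad \Psi(Q)=E_b\exp\big(-\xi^2\|Q^\top b\|^2/2\big).
$$
The conditional density of $A$ given $S=s$ is at most $1/\Pr(S=s)$ times the uniform density. By Jensen's inequality and summation over $s$,
$$
\big(E|\hat f(\xi)|^2\big)^k\le2^B\sup_{A_0}E_A\,\Psi(A-A_0)^k,\tag{18}
$$
where $A$ is uniform on the right.

The uniform density on $[-1,1]$ is at most three times the standard Gaussian density. Applying this to $b$ gives, for $\xi\ne0$,
$$
\Psi(Q)\le3^m\det(I+\xi^2QQ^\top)^{-1/2}\le3^m|\xi|^{-k}\prod_{a=1}^k\varrho_a^{-1}.
$$
Here $\varrho_a$ is the distance from row $a$ of $Q$ to the span of the preceding rows. The second inequality holds because deleting rows of $Q$ cannot increase $\det(I+\xi^2Q^\top Q)$.

In (18), replace $A$ by a standard Gaussian matrix, at the cost of a factor $3^{m^2}$. Given the preceding rows, $\varrho_a$ is then the norm of a shifted standard Gaussian vector of some dimension $k'\ge k+1$. A noncentral chi-square variable stochastically dominates the central one. Hence
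$$
E[\varrho_a^{-k}\mid\text{preceding rows}]\le\prod_{l=1}^{k/2}(k'-2l)^{-1}\le1.
$$
Integrating the rows in reverse order, the right side of (18) is at most $2^B3^{6k^2}|\xi|^{-k^2}$. With $\xi_0=3^6\,2^{4B/m^2}$, this gives
$$
E|\hat f(\xi)|^2\le\min\{1,(\xi_0/|\xi|)^4\}.
$$

It follows that the conditional law almost surely has a density $f$ with a square-integrable derivative. By Plancherel's identity,
$$
E\|f'\|_2^2=\frac1{2\pi}\int\xi^2E|\hat f(\xi)|^2\,d\xi\le\frac{4\xi_0^3}{3\pi}\le\frac{\xi_0^3}2.
$$
The support of $f$ lies in an interval of length $2m\|\omega\|_1$, whose mean is at most $2m^2$. Two applications of the Cauchy–Schwarz inequality give $E\|f'\|_1\le m\xi_0^{3/2}$. The distance in the lemma equals
$$
\tfrac12E\|f(\cdot-x)-f\|_1\le\tfrac12|x|\,E\|f'\|_1\le\tfrac12\,3^9\,m\,2^{6B/m^2}|x|,
$$
and $3^9/2<10^4$. ∎

## Appendix B

Here we prove Theorem 1(c). The symbol $\tilde O$ hides powers of $\log K$. We use the following results, for sizes, condition numbers and inverse accuracies that are polynomial in $K$.

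- A system in a positive definite matrix $\sum_{l=1}^pr_lr_l^\top$ can be solved in expected $\tilde O(p)$ operations, provided that each $r_l$ has one nonzero entry or two of opposite signs [19].
- The same holds for a positive definite, symmetric diagonally dominant matrix with $p$ nonzero entries [20].
- Consider a connected weighted graph with $n'$ vertices and $p$ edges. The Schur complement of its Laplacian onto any vertex set can be approximated within $1\pm\delta$, in the semidefinite order, by a Laplacian with $\tilde O(n'/\delta^2)$ edges. This takes $\tilde O(p+n'/\delta^2)$ operations, with any prescribed inverse-polynomial failure probability [21].

Let $H$ be a pairwise matrix arising in the algorithm, given by its terms. Add $\eta I$, where $\eta$ is an inverse power of $K$ small enough to be absorbed in the tolerances. Change signs within the terms so that the two entries of each vector have opposite signs. The resulting matrix $\bar H\succ0$ has the same diagonal as $H$, satisfies $|H_{ab}|\le-\bar H_{ab}$ for $a\ne b$, and has an entrywise nonnegative inverse.

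By the first result, find $y$ such that all entries of $\bar Hy$ lie in $[1/2,3/2]$. Then $y>0$, and its entries and their inverses are polynomially bounded. The matrix $H'=\mathrm{diag}(y)H\,\mathrm{diag}(y)$ is strictly diagonally dominant. The second result therefore solves systems in $H$.

For elimination we use the standard double cover. Write
$$
x^\top H'x=\sum_{a<b}|H'_{ab}|\big(x(a)\pm x(b)\big)^2+\sum_a\pi_ax(a)^2,\qquad\pi_a>0.
$$
Introduce two vertices for each variable, carrying $x(a)$ and $-x(a)$, and a ground vertex carrying $0$. Represent each square by its two corresponding edges. The graph is connected, and its energy at $(x,-x,0)$ is $2x^\top H'x$.

By symmetry and uniqueness, the minimizing extension of antisymmetric boundary values is antisymmetric. Apply the third result with accuracy $\delta/8$, retaining the ground and both copies of the retained variables. Restriction to antisymmetric vectors gives a pairwise approximation, with $\tilde O(n/\delta^2)$ terms, of twice the Schur complement of $H'$. Halve it, undo the scaling by $y$, and then shrink and round it as in Subsection IV-A.

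The new vector is $\tilde H$ times the retained part of $H^{-1}h$. The output in Step 3 is likewise a part of the solution of one pairwise system. Each approximate solution is checked through its residual and recomputed if necessary, using coins separate from those that determine the matrices. Its error is counted in the defect, whose total stays below $\varepsilon/8$.

Restarting slow runs turns the expected operation counts into high-probability bounds. Each instant involves $O(D)$ such calls, and a union bound over the horizon completes the proof. ∎

## References

[1] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, 2008.

[2] J. Plata-Chaves, N. Bogdanović, and K. Berberidis, "Distributed diffusion-based LMS for node-specific adaptive parameter estimation," arXiv:1408.3354.

[3] N. Bogdanović, J. Plata-Chaves, and K. Berberidis, "Distributed incremental-based LMS for node-specific adaptive parameter estimation," *IEEE Trans. Signal Process.*, 2014.

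[4] V. Kekatos and G. B. Giannakis, "Distributed robust power system state estimation," *IEEE Trans. Power Syst.*, 2013.

[5] S. A. Alghunaim and A. H. Sayed, "Distributed coupled multi-agent stochastic optimization," arXiv:1712.08817.

[6] M. Bianchi and S. Grammatico, "Estimation Network Design framework for efficient distributed optimization," arXiv:2404.15273.

[7] X. Boyen and D. Koller, "Tractable inference for complex stochastic processes," in *Proc. UAI*, 1998.

[8] S. Thrun *et al.*, "Simultaneous localization and mapping with sparse extended information filters," *Int. J. Robot. Res.*, 2004.

[9] U. A. Khan and J. M. F. Moura, "Distributing the Kalman filter for large-scale systems," arXiv:0708.0242.

[10] J. Vial, H. Durrant-Whyte, and T. Bailey, "Conservative sparsification for efficient and consistent approximate estimation," in *Proc. IROS*, 2011.

[11] N. De Carli, N. Bastianello, and D. V. Dimarogonas, "ADMM-based distributed Kalman-like observer with applications to cooperative localization," arXiv:2604.21608.

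[12] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," in *Proc. STOC*, 2009.

[13] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[14] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[15] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[16] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[18] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, 2005.

[19] S. I. Daitch and D. A. Spielman, "Faster approximate lossy generalized flow via interior point algorithms," in *Proc. STOC*, 2008.

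[20] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.

[21] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, "Sampling random spanning trees faster than matrix multiplication," in *Proc. STOC*, 2017.

[22] R. Kyng and P. Zhang, "Hardness results for structured linear systems," in *Proc. FOCS*, 2017.

[23] R. Raz, "A time-space lower bound for a large class of learning problems," in *Proc. FOCS*, 2017.

[24] S. Xie and L. Guo, "Analysis of distributed adaptive filters based on diffusion strategies over sensor networks," *IEEE Trans. Autom. Control*, 2018.
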